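\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\fsp}{sp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dive}{div}

\title{A Hautus test on limit systems for the stabilizability of\\ infinite-dimensional linear control systems}
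\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvector test of Hautus does not characterize stabilizability in infinite dimensions. We prove that it does when it is applied to the bounded eigenvectors of all limits of translates of the system. The assumption is that the resolvents, and their observations, are locally compact and have summable off-diagonal decay over a lattice. The generator need not be normal or admit a spectral decomposition, and the test also gives the optimal decay rate.

Translations in space yield a Fattorini criterion for parabolic systems on $\R^N$ with local controls and bounded coefficients, the leading ones being uniformly continuous. Translations in frequency yield a criterion for Fourier multiplier systems of any type on the torus, with potentials and control matrices in the Wiener algebra. For every well-posed constant-coefficient system on the torus, controlled through a smooth scalar cut-off, we deduce a necessary and sufficient geometric condition for stabilizability and, in the case of a group, for exact controllability in some time.
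\end{abstract}

\section{Introduction}

A finite-dimensional linear system is stabilizable exactly when no unstable eigenvector of its adjoint escapes observation \cite{Hautus}. This test is easy to use because it asks for a uniqueness property and not for an estimate. It remains valid for parabolic equations on bounded domains, where it is called the Fattorini criterion \cite{Fattorini,BT}. It fails for equations on unbounded domains, and for hyperbolic and dispersive equations. Kunisch, Wang and Yu \cite{KWY} therefore replaced it by a uniform inequality on a half-plane.

In this paper we keep the eigenvector test and identify the eigenvectors that were missing from it. They belong to the systems seen at infinity, in space or in frequency.

\subsection{Notation}
Hilbert spaces are complex and separable. The space of bounded operators from $X_1$ to $X_2$ is $\cL(X_1;X_2)$. The set of eigenvalues of a matrix $M$ is $\spec M$. The letter $C$ stands for constants that may change from line to line.

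The norm of $\ell^p(\Z^d;X)$ is $\|\cdot\|_p$. A block matrix $M=(M(j,k))_{j,k\in\Z^d}$, whose entries are bounded operators, is \emph{dominated} by $\kappa\in\ell^1(\Z^d)$ if $\|M(j,k)\|\le\kappa(j-k)$. It then acts on $\ell^2$ and on $\ell^\infty$ with norm at most $\|\kappa\|_1$. Its translates are $M^h(j,k):=M(j+h,k+h)$, $h\in\Z^d$.

On $\R^N$ we put $Q_j:=j+(0,1)^N$ for $j\in\Z^N$. The space $H^m_{ul}$ consists of the functions $\varphi\in H^m_{loc}$ with $\sup_j\|\varphi\|_{H^m(Q_j)}<+\infty$.

On $\T^N:=(\R/2\pi\Z)^N$ we put $D:=-\ii\nabla$ and $\fsp(\varphi):=\{\xi\in\Z^N:\hat\varphi(\xi)\ne0\}$. The Wiener algebra $\cW$ consists of the functions with $\|f\|_{\cW}:=\sum_\xi|\hat f(\xi)|<+\infty$. A \emph{pseudomeasure} is a distribution with bounded Fourier coefficients. It can be multiplied by elements of $\cW$. For a subgroup $\Lambda$ of $\Z^N$ we set
\[
\Lambda^\perp:=\{x\in\T^N:\ e^{\ii\eta\cdot x}=1\ \mbox{for all}\ \eta\in\Lambda\}.
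\]

\subsection{Control problem}
Given Hilbert spaces $H$ and $U$, we write $[A,B]$ for the system
\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t),\qquad t>0.
\end{equation}
Our standing assumptions are those of \cite{KWY}.
\begin{enumerate}
\item[$(A_1)$] $A$ is the generator of a $C_0$-semigroup $S(\cdot)$ on $H$.
\item[$(A_2)$] $B\in\cL(U;H_{-1})$, where $H_{-1}$ is the dual of $D(A^*)$ with pivot space $H$.
\item[$(A_3)$] $\int_0^1\|B^*S^*(t)\varphi\|_U^2\,dt\le C\|\varphi\|_H^2$ for all $\varphi\in D(A^*)$.
\end{enumerate}
The extensions of $A$ and $S(\cdot)$ to $H_{-1}$ are denoted by the same letters. For $y(0)\in H$ and $u\in L^2_{loc}$, the solution of \eqref{sys} is continuous with values in $H$ (see \cite[Chapter 4]{TW}).

\begin{definition}
System $[A,B]$ is stabilizable with decay rate $\alpha>0$ if there are a $C_0$-semigroup $S_K(\cdot)$ on $H$, with generator $A_K$, and an operator $K\in\cL(D(A_K);U)$ such that, for $x\in D(A_K)$ and $t\ge0$,
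\[
A_Kx=Ax+BKx,\qquad \|S_K(t)x\|_H\le Ce^{-\alpha t}\|x\|_H,\qquad \|KS_K(\cdot)x\|_{L^2(0,+\infty;U)}\le C\|x\|_H .
\]
It is stabilizable if this holds for some $\alpha>0$, and rapidly stabilizable if it holds for every $\alpha>0$. It is exactly controllable if, for some $T>0$, any state can be steered to any other by a control in $L^2(0,T;U)$.
\end{definition}

For bounded $B$ this agrees with the usual definition by bounded feedback. We shall use three known facts.

\begin{lemma}\label{known}
Suppose that $(A_1)$-$(A_3)$ hold.
\begin{enumerate}
\item[$(i)$] (\cite[Proposition 3.9]{LWXY}) $[A,B]$ is stabilizable if and only if each initial state admits a control $u\in L^2(0,+\infty;U)$ for which $y\in L^2(0,+\infty;H)$.
\item[$(ii)$] (\cite[Lemma 3.2]{KWY}, \cite[Theorem 3.4]{LWXY}) $[A,B]$ is rapidly stabilizable if and only if $[A+\alpha I,B]$ is stabilizable for every $\alpha>0$. In that case, for $\alpha,T>0$ and $\varphi\in D(A^*)$,
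\begin{equation}\label{weakobs}
\|S^*(T)\varphi\|_H\le C(\alpha)\big(\|B^*S^*(\cdot)\varphi\|_{L^2(0,T;U)}+e^{-\alpha T}\|\varphi\|_H\big).
\end{equation}
\item[$(iii)$] (\cite[Theorem 1.14]{KWY}) If $[A,B]$ is stabilizable, then there are $\beta,C>0$ such that, whenever $\re\lambda>-\beta$,
\begin{equation}\label{hautus}
\|\psi\|_H\le C\big(\|(\lambda I-A^*)\psi\|_H+\|B^*\psi\|_U\big)\quad\mbox{for}\ \psi\in D(A^*).
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Motivation and novelty}
{\bf Motivation.} In \cite{KWY}, inequality \eqref{hautus} is shown to be sufficient for stabilizability for certain normal generators, for bounded semigroups, and under a spectral decomposition. For equations on $\R^N$ it is verified there through a quantitative uncertainty principle, which relies on the coefficients being constant. Such an estimate is rarely available for coupled systems with variable coefficients, whereas qualitative unique continuation often is.

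Testing the eigenvectors in $H$ is useless for these equations. For instance, $\Delta+1$ has no eigenvector in $L^2(\R^N)$, so it passes the test even with $B=0$. Allowing bounded eigenfunctions is not enough either (see Remark \ref{rem-points}). {\it We ask for a uniqueness property that is equivalent to stabilizability.}

\vskip5pt\noindent
{\bf Novelty.} We give such a property for a class of systems that contains parabolic systems on $\R^N$ as well as hyperbolic and dispersive systems on $\T^N$. Thickness of the control set, the geometric control condition for transport, and the arithmetic conditions of dispersive equations then come out of one test. For constant-coefficient systems on the torus, with a smooth scalar cut-off as control operator, we evaluate the test completely, whatever the order, the type or the multiplicity of the characteristics.

The method is based on compactness. It gives neither the cost of the controls nor the control time.

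\subsection{Main results}
Fix $\rho>0$ larger than the growth bound of $S(\cdot)$, and let
\[
R_\tau:=((\rho+\ii\tau)I-A^*)^{-1},\qquad\tau\in\R .
\]
Suppose that $H$ is identified with $\ell^2(\Z^d;X)$ for a Hilbert space $X$. The observation is encoded by one of the following two families:
\begin{equation}\label{twochoices}
G_\tau:=B^*R_\tau,\ \mbox{when}\ U=\ell^2(\Z^d;Y);\qquad\mbox{or}\qquad G_\tau:=(B^*R_\tau)^*B^*R_\tau,\ \mbox{with}\ Y:=X .
\end{equation}
The second choice needs no structure on $U$. Our additional assumption reads as follows.
\begin{enumerate}
\item[$(A_4)$] For one of the choices in \eqref{twochoices}, all the matrices $R_\tau$ and $G_\tau$ are dominated by one sequence $\kappa\in\ell^1(\Z^d)$. Their blocks are compact operators. As $\tau$, $j$ and $k$ vary, these blocks stay in norm-compact subsets of $\cL(X;X)$ and $\cL(X;Y)$.
\end{enumerate}

\begin{definition}\label{def-hidden}
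$(i)$ A pair $(R,G)$ of block matrices is a limit system of $[A,B]$ if there are $\tau_\nu\in\R$ and $h_\nu\in\Z^d$ such that $R_{\tau_\nu}^{h_\nu}\to R$ and $G_{\tau_\nu}^{h_\nu}\to G$, block by block in norm. Constant sequences are allowed.

$(ii)$ A hidden mode of rate $\sigma\in\R$ is a nonzero $\varphi\in\ell^\infty(\Z^d;X)$ such that, for some limit system,
\begin{equation}\label{hidden}
(\rho-\sigma)R\varphi=\varphi,\qquad G\varphi=0 .
\end{equation}
The set of the rates of all hidden modes is denoted by $\Sigma$.
\end{definition}

When $(R,G)=(R_\tau,G_\tau)$ and $0\ne\varphi\in H$, \eqref{hidden} says that $A^*\varphi=(\sigma+\ii\tau)\varphi$ and $B^*\varphi=0$. Thus the eigenvectors of the classical test are among the hidden modes.

\begin{theorem}\label{thm-abstract}
Suppose that $(A_1)$-$(A_4)$ hold. Then $\Sigma$ is a closed subset of $\R$ contained in $(-\infty,\rho)$, and the following statements hold.
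\begin{enumerate}
\item[$(i)$] For $\alpha\in\R$, $[A+\alpha I,B]$ is stabilizable if and only if $\Sigma\subset(-\infty,-\alpha)$. In particular, $[A,B]$ is stabilizable if and only if it has no hidden mode of nonnegative rate.
\item[$(ii)$] $[A,B]$ is rapidly stabilizable if and only if $\Sigma=\emptyset$.
\item[$(iii)$] If $A$ generates a group, then $[A,B]$ is exactly controllable if and only if $\Sigma=\emptyset$.
\end{enumerate}
\end{theorem}

By $(i)$, the supremum of the $\alpha$ for which $[A+\alpha I,B]$ is stabilizable, which we call the optimal decay rate, equals $-\sup\Sigma$. The other main theorems compute $\Sigma$.

\vskip5pt
The first class of systems is set in $H=L^2(\R^N;\C^n)$. Let $m\ge1$, and let
\begin{equation}\label{parab}
Ay=-\sum_{|\gamma|,|\delta|\le m}(-1)^{|\gamma|}\partial^\gamma\big(a_{\gamma\delta}(x)\partial^\delta y\big),\qquad D(A)=\{y\in H^m:Ay\in L^2\}.
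\end{equation}
We assume the following.
\begin{enumerate}
\item[$(P_1)$] $a_{\gamma\delta}\in L^\infty(\R^N;\C^{n\times n})$, and there are $c_0,c_1>0$ such that $\re\langle-Ay,y\rangle\ge c_0\|y\|_{H^m}^2-c_1\|y\|_{L^2}^2$ for $y\in H^m$.
\item[$(P_2)$] $B\in\cL(U;H^{-s})$ for some $s\in[0,m)$. Moreover, there is a nonnegative matrix-valued Radon measure $\mu$ such that $BB^*\psi=\mu\psi$ for $\psi\in C_c^\infty$.
\item[$(P_3)$] The coefficients $a_{\gamma\delta}$ with $|\gamma|=m$ are uniformly continuous.
\end{enumerate}
Condition $(P_2)$ covers $Bu=b(x)u$ for any bounded measurable matrix $b$, with $\mu=bb^*dx$. When $N<2m$ it also covers separated arrays of point actuators. Multiplication by $\mu$ is a local operation, so it is defined on $H^s_{loc}$.

We call $(A_\infty,\mu_\infty)$ a \emph{spatial limit} if, for some sequence $h_\nu\in\Z^N$, the coefficients $a_{\gamma\delta}(\cdot+h_\nu)$ converge weakly-$*$ to those of $A_\infty$ and $\mu(\cdot+h_\nu)\to\mu_\infty$ as distributions.

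\begin{theorem}\label{thm-parabolic}
Under $(P_1)$-$(P_3)$, assumptions $(A_1)$-$(A_4)$ hold. The set $\Sigma$ consists of the real parts of the numbers $\lambda\in\C$ for which
\begin{equation}\label{fattorini}
A_\infty^*\varphi=\lambda\varphi,\qquad\mu_\infty\varphi=0\qquad\mbox{in}\ \R^N
\end{equation}
has a nonzero solution $\varphi\in H^m_{ul}$ for some spatial limit. Hence $[A,B]$ is stabilizable if and only if there is no such solution with $\re\lambda\ge0$.
\end{theorem}

\begin{remark}
If the coefficients and $\mu$ are $\Z^N$-periodic, the system is its only spatial limit. Condition $(P_3)$ serves only to identify the limit systems. Theorem \ref{thm-abstract} applies without it.
\end{remark}

The second class is set in $H=L^2(\T^N;\C^n)$, with $U=L^2(\T^N;\C^{n'})$:
\begin{equation}\label{torus}
y_t=P(D)y+V(x)y+b(x)u .
\end{equation}
\begin{enumerate}
\item[$(T)$] $P:\Z^N\to\C^{n\times n}$ is any function with $\sup\{|e^{tP(\xi)}|:\xi\in\Z^N,\ 0\le t\le1\}<+\infty$. The matrices $V$ and $b$ have entries in $\cW$.
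\end{enumerate}
The condition on $P$ says only that $P(D)$ generates a $C_0$-semigroup. Put
\[
r_\tau(\xi):=((\rho+\ii\tau)I-P(\xi)^*)^{-1}.
\]
Here $\rho$ is taken larger than the growth bounds of $P(D)$ and $P(D)+V$, and so large that $\|V\|_{\cW}\sup_{\tau,\xi}|r_\tau(\xi)|\le1/2$. A \emph{limit symbol} is a pointwise limit on $\Z^N$ of a sequence $r_{\tau_\nu}(\cdot+\xi_\nu)$, with $\tau_\nu\in\R$ and $\xi_\nu\in\Z^N$.

\begin{theorem}\label{thm-torus}
Under $(T)$, system \eqref{torus} satisfies $(A_1)$-$(A_4)$. A real number $\sigma$ belongs to $\Sigma$ if and only if there are a limit symbol $r$ and a nonzero $\C^n$-valued pseudomeasure $\varphi$ such that
\begin{equation}\label{torusmode}
\varphi=r(D)\big((\rho-\sigma)\varphi+V^*\varphi\big),\qquad b^*\varphi=0 .
\end{equation}
\end{theorem}

For constant coefficients this test has a geometric form.

\begin{definition}
Let $\sigma\in\R$. A set $E\subset\Z^N$ is $\sigma$-resonant for $P$ if there are $\xi_\nu\in\Z^N$ and $\tau_\nu\in\R$ such that
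\[
\dist\big(\sigma+\ii\tau_\nu,\ \spec P(\xi_\nu+\eta)\big)\to0\quad\mbox{for every}\ \eta\in E .
\]
\end{definition}

\begin{theorem}\label{thm-geometric}
Let $P$ be a matrix polynomial as in $(T)$, let $b\in C^\infty(\T^N)$ be scalar, and put $\omega:=\{b\ne0\}$. For the system $y_t=P(D)y+b(x)u$, with $u$ taking values in $\C^n$, we have $\sigma\notin\Sigma$ if and only if
\begin{equation}\label{gcc}
\omega\cap(x+\Lambda^\perp)\ne\emptyset\quad\mbox{for every $x\in\T^N$ and every $\sigma$-resonant subgroup $\Lambda$ of $\Z^N$.}
\end{equation}
Hence the system is stabilizable if and only if \eqref{gcc} holds for all $\sigma\ge0$. If $P(D)$ generates a group, the system is exactly controllable if and only if \eqref{gcc} holds for all $\sigma\in\R$.
\end{theorem}

\begin{remark}
We add three comments on Theorem \ref{thm-geometric}.
\begin{enumerate}
\item[$(i)$] For $P(D)=-v\cdot\nabla$, the largest $0$-resonant subgroup is $\Lambda=\{\eta:v\cdot\eta=0\}$. The cosets of $\Lambda^\perp$ are the closures of the rays, so \eqref{gcc} is the geometric control condition. For the heat and Schr\"odinger equations only $\Lambda=\{0\}$ can be resonant, and any nonempty $\omega$ satisfies \eqref{gcc}.
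\item[$(ii)$] The theorem includes all constant-coefficient symmetric hyperbolic systems, also those whose characteristics change multiplicity.
\item[$(iii)$] Every open set is of the form $\{b\ne0\}$ with $b$ smooth. So the sufficiency statements also hold for the control operator $\chi_\omega$ with $\omega$ open. We do not claim necessity in that case.
\end{enumerate}
\end{remark}

\subsection{Related works}
\begin{itemize}
\item The criterion of Fattorini \cite{Fattorini}, in the general form given by Badra and Takahashi \cite{BT}, concerns generators with discrete spectrum. Theorem \ref{thm-parabolic} is its counterpart on $\R^N$. Stabilization from thick sets was obtained for particular self-adjoint or normal generators in \cite{HWW,AlM,KWY,HWY}.

\item Inequality \eqref{hautus} is the condition (HESI)$_\beta$ of \cite{KWY}. We need its sufficiency without the extra hypotheses made there (Lemma \ref{lem-suff}). This follows by joining the Fourier series argument of Pr\"uss \cite{Pruss} to the method of holomorphic one-sided inverses, which is classical for bounded generators (see \cite{KMR}). We treat it as a tool. For recent work on the Hautus inequality for exact observability, see \cite{HS}.

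\item Limit equations go back to Favard \cite{Favard}. They underlie the theory of limit operators, which describes Fredholm properties and essential spectra \cite{RRS,CL}. Lemma \ref{lem-p} is a version of a lemma of Sj\"ostrand \cite{Sj} (see also \cite{ABK}). Combining it with weak limits, as in Proposition \ref{prop-line}, is Beurling's method in sampling theory, in the form used in \cite{GOR}. Ulanovskii and Zlotnikov \cite{UZ} applied weak limits to space-time sampling of band-limited functions. Simpore \cite{Simpore} recently used translation hulls to prove observability inequalities for transport systems.

\item The Schr\"odinger equation on $\T^N$ is controllable from every nonempty open set by the work of Jaffard \cite{Jaffard} and Komornik \cite{Komornik}. Anantharaman and Maci\`a \cite{AM} added real potentials, and Hamiltonians with definite Hessian are treated in \cite{AFM}. Subgroups of $\Z^N$ and averaged potentials are central in \cite{AM}. These works, like \cite{BLR} for waves, give information on the control time, which we do not. We know of no earlier necessary and sufficient condition for general constant-coefficient systems.
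\end{itemize}

\subsection{Plan of this paper}
Section 2 relates stabilizability, inequality \eqref{hautus} and hidden modes. The four main theorems are proved in Section 3 and applied in Section 4. The Appendix contains the weighted estimates needed for parabolic systems.

\section{Auxiliary criteria on the stabilization}

\begin{lemma}\label{lem-suff}
Suppose that $(A_1)$-$(A_3)$ hold and that $\beta>0$. If \eqref{hautus} holds with one constant for all $\lambda$ with $\re\lambda>-\beta$, then $[A,B]$ is stabilizable.
\end{lemma}

\begin{proof}
Let $\Phi u:=\int_0^1S(1-t)Bu(t)\,dt$. By $(A_3)$, $\Phi\in\cL(L^2(0,1;U);H)$. Also $\|\Phi^*\varphi\|=\|B^*S^*(\cdot)\varphi\|_{L^2(0,1;U)}$ for $\varphi\in D(A^*)$.

\vskip5pt\noindent
\emph{Step 1. We show that, when $\re\lambda>-\beta$,}
\begin{equation}\label{discrete}
\|\varphi\|_H\le C(\lambda)\big(\|\varphi-e^{-\lambda}S^*(1)\varphi\|_H+\|\Phi^*\varphi\|\big)\quad\mbox{for}\ \varphi\in H .
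\end{equation}
By density we may take $\varphi\in D(A^*)$. Put $f:=\varphi-e^{-\lambda}S^*(1)\varphi$ and
\[
z(t):=e^{-\lambda t}S^*(t)\varphi,\qquad z_1(t):=e^{-\rho t}S^*(t)(I-e^{-\rho}S^*(1))^{-1}f,\qquad w:=z-z_1 .
\]
These functions are continuous with values in $D(A^*)$. Since $z(0)-z(1)=f=z_1(0)-z_1(1)$, we have $w(0)=w(1)$. Moreover, $w'=(A^*-\lambda I)w+(\rho-\lambda)z_1$. So the Fourier coefficients on $(0,1)$ satisfy
\[
((\lambda+2\pi\ii k)I-A^*)\hat w(k)=(\rho-\lambda)\hat z_1(k),\qquad k\in\Z .
\]
We apply \eqref{hautus} to each $\hat w(k)$ and use Parseval's identity and $(A_3)$. This gives
\[
\|w\|_{L^2(0,1;H)}\le C(\lambda)\big(\|z_1\|_{L^2(0,1;H)}+\|B^*w\|_{L^2(0,1;U)}\big)\le C(\lambda)\big(\|f\|_H+\|\Phi^*\varphi\|\big).
\]
The same bound holds for $z=w+z_1$. Since $\varphi=f+e^{\lambda(t-1)}S^*(1-t)z(t)$ for every $t\in[0,1]$, \eqref{discrete} follows.

\vskip5pt\noindent
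\emph{Step 2. We construct controls of finite cost.}

Define $F(\zeta)(y,u):=y-\zeta S(1)y-\zeta\Phi u$ on $H\times L^2(0,1;U)$. By \eqref{discrete} with $e^{-\lambda}=\bar\zeta$, the operator $F(\zeta)^*$ is bounded below for $0<|\zeta|<e^\beta$. This is also true for $\zeta=0$. Hence each $F(\zeta)$ with $|\zeta|<e^\beta$ has a bounded right inverse.

By the theorem of Allan and Shubin \cite{Allan,Shubin}, a holomorphic operator function on a disc which is right invertible at every point has a holomorphic right inverse. Write this inverse as $\sum_{k\ge0}\zeta^k(Y_k,U_k)^\top$. Comparing coefficients and using Cauchy's estimates, we get
\[
Y_0=I,\qquad Y_{k+1}=S(1)Y_k+\Phi U_k,\qquad\|Y_k\|+\|U_k\|\le Ce^{-\beta k/2}.
\]
Given $y_0\in H$, use the control $(U_ky_0)(\cdot-k)$ on $(k,k+1)$. Then $y(k)=Y_ky_0$, so the state and the control are square integrable on $(0,+\infty)$. Lemma \ref{known}$(i)$ finishes the proof.
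\end{proof}

The next lemma is known \cite{Sj,ABK}. We include a proof because the uniformity of the constant matters.

\begin{lemma}\label{lem-p}
Let $M$ be a block matrix dominated by $\kappa\in\ell^1(\Z^d)$, and let $p,q\in\{2,\infty\}$. If $\|\varphi\|_p\le L\|M\varphi\|_p$ on $\ell^p$, then $\|\varphi\|_q\le L'\|M\varphi\|_q$ on $\ell^q$, where $L'$ depends only on $L$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and $w_i(j):=e^{-\varepsilon|j-i|}$. For $\varphi\in\ell^q$ put $\mathcal N_\varphi(i):=\|w_i\varphi\|_p$. Since
$\|\varphi(i)\|\le\mathcal N_\varphi(i)\le\sum_jw_i(j)\|\varphi(j)\|$, we have
\begin{equation}\label{normequiv}
\|\varphi\|_q\le\|\mathcal N_\varphi\|_q\le\|w_0\|_1\|\varphi\|_q .
\end{equation}
Next, $w_i(k+l)=w_{i-l}(k)$ and
\[
|w_i(k)-w_{i-l}(k)|\le(1-e^{-\varepsilon|l|})(w_i(k)+w_{i-l}(k)).
\]
With $\kappa_\varepsilon(l):=(1-e^{-\varepsilon|l|})\kappa(l)$, it follows that
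\[
\|M(w_i\varphi)-w_iM\varphi\|_p\le\sum_l\kappa_\varepsilon(l)\big(\mathcal N_\varphi(i)+\mathcal N_\varphi(i-l)\big).
\]
We apply the hypothesis to $w_i\varphi$ and take the $\ell^q$ norm in $i$:
\[
\|\mathcal N_\varphi\|_q\le L\|\mathcal N_{M\varphi}\|_q+2L\|\kappa_\varepsilon\|_1\|\mathcal N_\varphi\|_q .
\]
Choose $\varepsilon$ so that $4L\|\kappa_\varepsilon\|_1\le1$. By \eqref{normequiv}, the claim holds with $L'=2L\|w_0\|_1$.
\end{proof}

\begin{proposition}\label{prop-line}
Suppose that $(A_1)$-$(A_4)$ hold, and let $\sigma\in\R$. Then $\sigma\notin\Sigma$ if and only if \eqref{hautus} holds with one constant on the line $\re\lambda=\sigma$. In particular, $\Sigma$ does not depend on the choices made in $(A_4)$.
\end{proposition}

\begin{proof}
Let $M_\tau:=(I-(\rho-\sigma)R_\tau,\ G_\tau)^\top$. These matrices are dominated by one summable sequence.

\vskip5pt\noindent
\emph{Step 1. We show that \eqref{hautus} holds uniformly on the line if and only if}
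\begin{equation}\label{lower}
\|\varphi\|_2\le L\|M_\tau\varphi\|_2\quad\mbox{for some $L$ and all}\ \tau\in\R,\ \varphi\in H .
\end{equation}
The map $\varphi\mapsto\psi:=R_\tau\varphi$ is a bijection from $H$ onto $D(A^*)$, and
\[
f:=((\sigma+\ii\tau)I-A^*)\psi=\varphi-(\rho-\sigma)R_\tau\varphi .
\]
We have $\|\psi\|\le\|\kappa\|_1\|\varphi\|$ and $\|\varphi\|\le\|f\|+|\rho-\sigma|\|\psi\|$. This proves the claim when $G_\tau=B^*R_\tau$. For the second choice in \eqref{twochoices}, we use in addition Young's inequality and
\[
\|G_\tau\varphi\|\le\|\kappa\|_1^{1/2}\|B^*\psi\|,\qquad\|B^*\psi\|^2\le\|G_\tau\varphi\|\,\|\varphi\| .
\]

\noindent
\emph{Step 2. We show that \eqref{lower} implies $\sigma\notin\Sigma$.}

Let $(R,G)$ be a limit system and $M:=(I-(\rho-\sigma)R,\ G)^\top$. For finitely supported $\varphi$, dominated convergence gives $M_{\tau_\nu}^{h_\nu}\varphi\to M\varphi$ in $\ell^2$. Hence $\|\varphi\|_2\le L\|M\varphi\|_2$ on $\ell^2$. By Lemma \ref{lem-p}, $M$ is injective on $\ell^\infty$.

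\vskip5pt\noindent
\emph{Step 3. We show that $\sigma\in\Sigma$ if \eqref{lower} fails.}

By Lemma \ref{lem-p}, the matrices $M_\tau$ are not uniformly bounded below on $\ell^\infty$. So there are $\tau_\nu$, $h_\nu$ and $\varphi_\nu$ such that
\[
\|\varphi_\nu\|_\infty=1,\qquad\|\varphi_\nu(0)\|\ge\tfrac12,\qquad\|M_{\tau_\nu}^{h_\nu}\varphi_\nu\|_\infty\to0 .
\]
By $(A_4)$ and a diagonal argument, we may assume that $(R_{\tau_\nu}^{h_\nu},G_{\tau_\nu}^{h_\nu})$ converges to a limit system $(R,G)$, and that $\varphi_\nu(k)\rightharpoonup\varphi(k)$ in $X$ for each $k$. The blocks of $R$ and $G$ are compact, and the sums are dominated by $\kappa$. Therefore, for each $j$,
\[
(R_{\tau_\nu}^{h_\nu}\varphi_\nu)(j)\to(R\varphi)(j),\qquad(G_{\tau_\nu}^{h_\nu}\varphi_\nu)(j)\to(G\varphi)(j)\qquad\mbox{in norm}.
\]
It follows that $G\varphi=0$ and that $\varphi_\nu(j)\to(\rho-\sigma)(R\varphi)(j)$ in norm. Thus \eqref{hidden} holds and $\|\varphi(0)\|\ge1/2$.
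\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm-abstract}]
If \eqref{hautus} holds with constant $C$ on the line $\re\lambda=\sigma$, then it holds with constant $2C$ on the strip $|\re\lambda-\sigma|\le1/(2C)$. It also holds uniformly for $\re\lambda\ge\rho$, where the resolvent is bounded. By Proposition \ref{prop-line}, $\Sigma$ is closed and contained in $(-\infty,\rho)$.

Suppose that $\Sigma\subset(-\infty,-\alpha)$. Finitely many such strips, together with $\{\re\lambda\ge\rho\}$, cover a half-plane $\re\lambda>-\alpha-\beta$ with $\beta>0$. By Lemma \ref{lem-suff}, $[A+\alpha I,B]$ is stabilizable. The converse follows from Lemma \ref{known}$(iii)$, applied to $[A+\alpha I,B]$, and Proposition \ref{prop-line}. This proves $(i)$, and $(ii)$ follows by Lemma \ref{known}$(ii)$.

Now let $A$ generate a group, so that $\|\varphi\|_H\le Ce^{\gamma T}\|S^*(T)\varphi\|_H$ for some $\gamma>0$ and all $T>0$. If $\Sigma=\emptyset$, we use \eqref{weakobs} with $\alpha>\gamma$ and $T$ large. It yields $\|\varphi\|_H\le C\|B^*S^*(\cdot)\varphi\|_{L^2(0,T;U)}$, which is equivalent to exact controllability in time $T$ (see \cite[Theorem 11.2.1]{TW}). Conversely, if $[A,B]$ is exactly controllable, then every state of every system $[A+\alpha I,B]$ can be steered to zero in finite time. Lemma \ref{known}$(i)$ and statement $(i)$ give $\Sigma=\emptyset$.
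\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-parabolic}]
By $(P_1)$, $A$ generates an analytic semigroup with growth bound at most $c_1$. The energy estimate gives $\int_0^1\|S^*(t)\varphi\|_{H^m}^2dt\le C\|\varphi\|_{L^2}^2$. Together with $(P_2)$, this proves $(A_1)$-$(A_3)$.

We take $\rho:=c_1+1$ and identify $H$ with $\ell^2(\Z^N;L^2(Q_0;\C^n))$. We make the second choice in \eqref{twochoices}. Writing $z:=\rho+\ii\tau$, we have
\begin{equation}\label{RG}
R_\tau=(zI-A^*)^{-1},\qquad G_\tau=(\bar zI-A)^{-1}\mu\,(zI-A^*)^{-1}.
\end{equation}
Assumption $(A_4)$ holds by Proposition \ref{prop-weight}.

Every sequence $h_\nu\in\Z^N$ has a subsequence that defines a spatial limit. Such a limit satisfies $(P_1)$ with the same constants, and $\mu_\infty$ has the same bound in $\cL(H^s;H^{-s})$ as $\mu$. So \eqref{RG} defines operators $R_\tau^\infty$ and $G_\tau^\infty$, to which Proposition \ref{prop-weight} applies.

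\vskip5pt\noindent
\emph{Step 1. We show that the limit systems with $R\ne0$ are exactly the pairs $(R_\tau^\infty,G_\tau^\infty)$.}

By analyticity, $\|R_\tau\|\to0$ as $|\tau|\to+\infty$. It is therefore enough to prove the following. If $\tau_\nu\to\tau$ and $(h_\nu)$ defines a spatial limit, then $(R_{\tau_\nu}^{h_\nu},G_{\tau_\nu}^{h_\nu})\to(R_\tau^\infty,G_\tau^\infty)$.

Let $f\in L^2$ have compact support, and put $\psi_\nu:=R_{\tau_\nu}^{h_\nu}f$. By Proposition \ref{prop-weight}, $(\psi_\nu)$ is bounded in $H^m$ with an exponentially growing weight. So a subsequence converges to some $\psi$, weakly in $H^m$ and strongly in $H^{m'}$ for all $m'<m$. For $\phi\in C_c^\infty$,
\[
(\rho+\ii\tau_\nu)\langle\psi_\nu,\phi\rangle+\sum_{\gamma,\delta}\big\langle\partial^\gamma\psi_\nu,\ a_{\gamma\delta}(\cdot+h_\nu)\partial^\delta\phi\big\rangle=\langle f,\phi\rangle .
\]
When $|\gamma|<m$, $\partial^\gamma\psi_\nu$ converges strongly. When $|\gamma|=m$, the coefficients converge locally uniformly, by $(P_3)$ and the Arzel\`a--Ascoli theorem. Passing to the limit, we find $\psi=R_\tau^\infty f$. Hence the whole sequence converges to $R_\tau^\infty f$ in $H^s$.

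The translates of $\mu$ are bounded in $\cL(H^s;H^{-s})$ and converge weakly there. So, for another compactly supported $f'\in L^2$,
\[
\langle G_{\tau_\nu}^{h_\nu}f,f'\rangle=\big\langle\mu(\cdot+h_\nu)R_{\tau_\nu}^{h_\nu}f,\ R_{\tau_\nu}^{h_\nu}f'\big\rangle\to\langle G_\tau^\infty f,f'\rangle .
\]
Thus all the blocks converge weakly. Since they lie in a norm-compact set, they converge in norm.

\vskip5pt\noindent
\emph{Step 2. We identify the hidden modes.}

Let $0\ne\varphi\in\ell^\infty(\Z^N;L^2(Q_0;\C^n))$. The series $\sum_k\chi_{Q_k}\varphi$ converges in $L^2$ with any exponentially decaying weight. So the block matrices act on $\varphi$ as the operators \eqref{RG} do in the weighted spaces of Proposition \ref{prop-weight} with $\varepsilon=-\varepsilon_0$. The bounds there are uniform in $x_0$, whence $R_\tau^\infty\varphi\in H^m_{ul}$.

On these weighted spaces $zI-A_\infty^*$ and $\bar zI-A_\infty$ are isomorphisms. Hence $(\rho-\sigma)R_\tau^\infty\varphi=\varphi$ if and only if $\varphi\in H^m_{ul}$ and $A_\infty^*\varphi=(\sigma+\ii\tau)\varphi$. In that case $\sigma\ne\rho$, and $G_\tau^\infty\varphi=0$ if and only if $\mu_\infty\varphi=0$.

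A limit system with $R=0$ has no hidden mode. This proves the description of $\Sigma$, and the last statement follows from Theorem \ref{thm-abstract}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-torus}]
Assumptions $(A_1)$-$(A_3)$ hold because $V$ and $b$ are bounded. We identify $H$ and $U$ with $\ell^2(\Z^N;\C^n)$ and $\ell^2(\Z^N;\C^{n'})$ by Fourier series, and make the first choice in \eqref{twochoices}. Then
\begin{equation}\label{neumann}
R_\tau=\sum_{k\ge0}(r_\tau(D)V^*)^kr_\tau(D),\qquad G_\tau=b^*R_\tau .
\end{equation}
Let $s_0:=\sup_{\tau,\xi}|r_\tau(\xi)|$ and $v:=|\widehat{V^*}|$. The matrix $R_\tau$ is dominated by $\kappa_0:=\sum_ks_0^{k+1}v^{*k}$, where $v^{*k}$ is the $k$-th convolution power. This sequence is summable since $s_0\|v\|_1\le1/2$. The matrix $G_\tau$ is dominated by $|\widehat{b^*}|*\kappa_0$. The blocks are finite matrices, so $(A_4)$ holds.

Translating the matrices in \eqref{neumann} by $\xi$ leaves $V^*$ and $b^*$ unchanged and replaces $r_\tau$ by $r_\tau(\cdot+\xi)$. Any sequence of such symbols has a pointwise convergent subsequence. Along it the blocks converge, by dominated convergence. Hence the limit systems are exactly the pairs
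\[
R=(I-r(D)V^*)^{-1}r(D),\qquad G=b^*R,
\]
where $r$ is a limit symbol. For these pairs and $\varphi\ne0$, \eqref{hidden} is equivalent to \eqref{torusmode}.
\end{proof}

We turn to Theorem \ref{thm-geometric}. If $\sigma\ge\rho$, then $\sigma\notin\Sigma$ and no nonempty set is $\sigma$-resonant, so there is nothing to prove. We therefore fix $\sigma<\rho$ and say ``resonant'' for ``$\sigma$-resonant''.

Subsets and translates of resonant sets are resonant. By a diagonal argument, a set is resonant as soon as all its finite subsets are. The set of limit symbols is translation invariant and compact for pointwise convergence.

Let $\cP$ be the space of polynomials on $\R^N$ of degree at most $n\max\{1,\deg P\}$. For a limit symbol $r$, put
\[
\Theta_r(\eta):=\det\big(I-(\rho-\sigma)r(\eta)\big).
\]
We shall repeatedly use that a polynomial which vanishes on a subgroup $\Lambda\subset\Z^N$ vanishes on its real span.

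\begin{lemma}\label{lem-rational}
$(i)$ A set $E$ is resonant if and only if $\Theta_r=0$ on $E$ for some limit symbol $r$.

$(ii)$ For each limit symbol $r$ and each subgroup $\Lambda$, there are $f,g\in\cP$ and $h\in\cP^{n\times n}$ such that
\[
g\not\equiv0,\qquad g\,r=h,\qquad g\,\Theta_r=f\qquad\mbox{on}\ \Lambda .
\]
\end{lemma}

\begin{proof}
Let $r=\lim r_{\tau_\nu}(\cdot+\xi_\nu)$. The eigenvalues of $r_{\tau_\nu}(\eta+\xi_\nu)$ are the numbers $(\rho+\ii\tau_\nu-\bar z)^{-1}$ with $z\in\spec P(\eta+\xi_\nu)$. Eigenvalues depend continuously on the matrix. So $\Theta_r(\eta)=0$ if and only if $\dist(\sigma-\ii\tau_\nu,\spec P(\eta+\xi_\nu))\to0$. Every sequence $(\xi_\nu,\tau_\nu)$ has a subsequence that defines a limit symbol, so $(i)$ follows.

For $(ii)$, let $g_\nu(\eta)$ and $h_\nu(\eta)$ be the determinant and the adjugate of $(\rho+\ii\tau_\nu)I-P(\eta+\xi_\nu)^*$. Let $f_\nu(\eta)$ be the same determinant with $\sigma$ in place of $\rho$. These polynomials have entries in $\cP$. On $\Z^N$ we have $g_\nu\ne0$ and
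\[
h_\nu=g_\nu\,r_{\tau_\nu}(\cdot+\xi_\nu),\qquad f_\nu=g_\nu\det\big(I-(\rho-\sigma)r_{\tau_\nu}(\cdot+\xi_\nu)\big).
\]
In particular, $|h_\nu|+|f_\nu|\le C|g_\nu|$ on $\Z^N$. Choose a finite set $F\subset\Lambda$ such that $\max_F|\cdot|$ is a norm on the finite-dimensional space $\cP|_\Lambda$. Divide the three polynomials by $\max_F|g_\nu|$, and pass to a subsequence along which their restrictions to $\Lambda$ converge. The limits have the required properties.
\end{proof}

The main step is the following uniqueness theorem.

\begin{lemma}\label{lem-unique}
Let $\omega\subset\T^N$ be an open set satisfying \eqref{gcc}. If a scalar distribution $\varphi$ vanishes on $\omega$ and $\fsp(\varphi)$ is resonant, then $\varphi=0$.
\end{lemma}

\begin{proof}
\emph{Step 1. We show that $\omega_\varepsilon:=\{x:\dist(x,\T^N\setminus\omega)>\varepsilon\}$ satisfies \eqref{gcc} for small $\varepsilon>0$.}

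Otherwise there are points $x_\nu$ and resonant subgroups $\Lambda_\nu$ such that $x_\nu+\Lambda_\nu^\perp$ misses $\omega_{1/\nu}$. Along a subsequence, $x_\nu\to x$ and $\chi_{\Lambda_\nu}\to\chi_\Lambda$ pointwise. The set $\Lambda$ is a subgroup. It is resonant, since each of its finite subsets lies in some $\Lambda_\nu$.

Up to a fixed factor, the Haar probability measure of $x_\nu+\Lambda_\nu^\perp$ has Fourier coefficients $e^{-\ii\eta\cdot x_\nu}\chi_{\Lambda_\nu}(\eta)$. So these measures converge weakly to the Haar measure of $x+\Lambda^\perp$. The limit gives no mass to any of the open sets $\omega_\varepsilon$, and hence none to $\omega$. This contradicts \eqref{gcc}.

\vskip5pt\noindent
\emph{Step 2. We choose a minimal counterexample.}

For $E\subset\Z^N$, define
\[
\rk E:=\dim\cP|_E,\qquad\overline E:=\{\xi\in\Z^N:\ q(\xi)=0\ \mbox{for all}\ q\in\cP\ \mbox{with}\ q|_E=0\}.
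\]
Since $\cP$ is translation invariant, $\rk(E+\xi)=\rk E$ and $\overline{E+\xi}=\overline E+\xi$. Moreover,
\begin{equation}\label{rank}
E_1\subset E\ \mbox{and}\ \rk E_1\ge\rk E\quad\Longrightarrow\quad\overline{E_1}=\overline E .
\end{equation}
Suppose that the lemma is false. Among all counterexamples $(\omega,\varphi)$, take one for which $E:=\fsp(\varphi)$ has the least rank. Convolving $\varphi$ with a narrow mollifier gives a nonzero smooth function which vanishes on some $\omega_\varepsilon$ as in Step 1 and has its spectrum in $E$. So we may assume that $\varphi$ is smooth.

Let $\Lambda:=\{\eta\in\Z^N:\overline E+\eta=\overline E\}$. If $q\in\cP$ vanishes on $E$ and $\xi\in\overline E$, then $q$ vanishes on $\xi+\Lambda$, and hence on $\xi+\Span\Lambda$. Therefore $\Lambda=\Z^N\cap\Span\Lambda$.

Let $\Pi$ be the orthogonal projection of $\R^N$ with kernel $\Span\Lambda$. For a finite set $F\subset\Z^N$, put $q_F(\xi):=\prod_{\eta\in F}|\Pi(\xi-\eta)|^2$. Since $q_F(D)$ is a differential operator,
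\begin{equation}\label{remove}
q_F(D)\varphi\ \mbox{is smooth and vanishes on}\ \omega,\qquad\fsp(q_F(D)\varphi)=E\setminus(F+\Lambda).
\end{equation}

\noindent
\emph{Step 3. We show that $E$ meets only finitely many cosets of $\Lambda$.}

Suppose not. Starting from $F_1:=\emptyset$, let $\xi_\nu$ be a point where $|q_{F_\nu}\hat\varphi|$ attains its maximum, and let $F_{\nu+1}:=F_\nu\cup\{\xi_\nu\}$. By \eqref{remove}, the maximum exists and is positive, and the points $\xi_\nu$ lie in distinct cosets of $\Lambda$. The functions
\[
\varphi_\nu:=\frac{e^{-\ii\xi_\nu\cdot x}\,q_{F_\nu}(D)\varphi}{q_{F_\nu}(\xi_\nu)\hat\varphi(\xi_\nu)}
\]
vanish on $\omega$ and satisfy $|\hat\varphi_\nu|\le1=\hat\varphi_\nu(0)$. Along a subsequence they converge, as distributions, to some $\varphi'\ne0$ that vanishes on $\omega$.

If $F\subset\fsp(\varphi')$ is finite, then $F+\xi_\nu\subset E$ for large $\nu$. Hence $\fsp(\varphi')$ is resonant, and minimality gives $\rk\fsp(\varphi')\ge\rk E$. Choose a finite $F\subset\fsp(\varphi')$ with $\rk F=\rk\fsp(\varphi')$. By \eqref{rank}, $\overline F+\xi_\nu=\overline E$ for all large $\nu$ in the subsequence. The differences of these $\xi_\nu$ then belong to $\Lambda$, which is a contradiction.

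\vskip5pt\noindent
\emph{Step 4. We show that $\Lambda$ is resonant, and conclude.}

Fix $\xi_0\in E$. By Step 3 and \eqref{remove}, there is a smooth $\psi\ne0$ which vanishes on $\omega$ and has spectrum $E_1:=E\cap(\xi_0+\Lambda)$. By minimality and \eqref{rank}, $\overline{E_1}=\overline E\supset\xi_0+\Lambda$. So an element of $\cP$ that vanishes on $E_1-\xi_0$ vanishes on $\Lambda$.

By Lemma \ref{lem-rational}$(i)$, there is a limit symbol $r$ with $\Theta_r=0$ on $E_1-\xi_0$. Take $f$ and $g$ from Lemma \ref{lem-rational}$(ii)$. Then $f=0$ on $E_1-\xi_0$, and hence on $\Lambda$. So $\Theta_r=0$ on $\{\eta\in\Lambda:g(\eta)\ne0\}$, and this set is resonant. It contains a translate of any finite $F\subset\Lambda$, because the polynomial $\prod_{\eta\in F}g(\cdot+\eta)$ does not vanish identically on $\Lambda$. Therefore $\Lambda$ is resonant.

Finally, $e^{-\ii\xi_0\cdot x}\psi$ has its spectrum in $\Lambda$, so it is constant on each coset of $\Lambda^\perp$. By \eqref{gcc}, every such coset meets $\omega$. Hence $\psi=0$, a contradiction.
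\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-geometric}]
Suppose that \eqref{gcc} holds, and let $\varphi$ solve \eqref{torusmode} with $V=0$. Then $\varphi=0$ on $\omega$, and $\Theta_r=0$ on $\fsp(\varphi)$. By Lemmas \ref{lem-rational}$(i)$ and \ref{lem-unique}, each component of $\varphi$ vanishes. Hence $\sigma\notin\Sigma$ by Theorem \ref{thm-torus}.

Conversely, let $\Lambda$ be a resonant subgroup and let $b=0$ on $x+\Lambda^\perp$. Take a limit symbol $r$ with $\Theta_r=0$ on $\Lambda$, and take $g$ and $h$ from Lemma \ref{lem-rational}$(ii)$. We regard them as polynomials on $\Span\Lambda$ and let $k$ be the degree of $g$. Since $|h|\le C|g|$ on $\Lambda$, the degree of $h$ is at most $k$.

Let $g_{(k)}$ and $h_{(k)}$ be the homogeneous parts of degree $k$, and pick $\eta_0\in\Lambda$ with $g_{(k)}(\eta_0)\ne0$. For every $\eta\in\Lambda$,
\[
r(\eta+\nu\eta_0)\to r_*:=h_{(k)}(\eta_0)/g_{(k)}(\eta_0)\quad\mbox{as}\ \nu\to+\infty .
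\]
So a subsequence of $r(\cdot+\nu\eta_0)$ converges to a limit symbol $r'$ which equals $r_*$ on $\Lambda$, and $I-(\rho-\sigma)r_*$ is singular. Let $e\ne0$ lie in its kernel, and let $\varphi$ be $e$ times the Haar measure of $x+\Lambda^\perp$. This is a pseudomeasure with spectrum $\Lambda$, and it solves \eqref{torusmode} for $r'$. Thus $\sigma\in\Sigma$.

The remaining statements follow from Theorem \ref{thm-abstract}.
\end{proof}

\section{Applications}

\subsection{Coupled Ginzburg--Landau equations in $\R^N$ with one control}
A measurable set $\omega\subset\R^N$ is \emph{thick} if, for some $L,\varepsilon>0$, it meets every cube of side $L$ in a set of measure at least $\varepsilon$. Consider
\begin{equation}\label{cascade}
\partial_ty_i=d_i\Delta y_i+\dive(y_iv_i)+\sum_{j=1}^nc_{ij}(x)y_j+\delta_{i1}\chi_\omega u,\qquad i=1,\dots,n .
\end{equation}
Here $d_i\in\C$ with $\re d_i>0$, the complex vector fields $v_i$ are bounded and uniformly continuous, and $c_{ij}\in L^\infty(\R^N;\C)$. We assume that, for some $c>0$,
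\begin{equation}\label{hess}
c_{ij}=0\ \mbox{for}\ i>j+1,\qquad c_{j+1,j}\ \mbox{is real and}\ c_{j+1,j}\ge c\,\chi_\omega\ \mbox{for}\ 1\le j<n .
\end{equation}
Cascade systems on bounded domains, with open control sets, are treated in \cite{GT}. For $n=1$, condition \eqref{hess} is void, and \eqref{cascade} is the Ginzburg--Landau equation of \cite{KWY} with variable lower-order terms.

\begin{theorem}
If $\omega$ is thick and \eqref{hess} holds, then \eqref{cascade} is rapidly stabilizable.
\end{theorem}

\begin{proof}
Conditions $(P_1)$-$(P_3)$ hold with $m=1$ and $s=0$. Consider a spatial limit, and keep the same letters for its coefficients. The translates of $\chi_\omega$ converge weakly-$*$ to some $\theta\ge0$, and $c_{j+1,j}\ge c\theta$. By thickness, $Z:=\{\theta>0\}$ has positive measure.

Let $\varphi$ solve \eqref{fattorini}. Then $\varphi_1=0$ a.e.\ on $Z$, and
\[
\bar d_j\Delta\varphi_j-\bar v_j\cdot\nabla\varphi_j+\sum_{i\le j+1}\bar c_{ij}\varphi_i=\lambda\varphi_j,\qquad j=1,\dots,n .
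\]
In particular $\varphi\in H^2_{loc}$. The first and second derivatives of an $H^2_{loc}$ function vanish a.e.\ on its zero set. So if $\varphi_1,\dots,\varphi_j$ vanish a.e.\ on $Z$ and $j<n$, the $j$-th equation shows that $\varphi_{j+1}$ does too. Thus $\varphi=0$ a.e.\ on $Z$.

We now follow an argument of de Figueiredo and Gossez \cite{FG}. Let $\mathcal B_t$ be the ball of radius $t$ around a density point of $Z$, and fix $q>2$ with $H^1_{loc}\subset L^q_{loc}$. The inequalities of H\"older, Sobolev and Caccioppoli give, as $t\to0$,
\[
\int_{\mathcal B_t}|\varphi|^2\le C\Big(\frac{|\mathcal B_t\setminus Z|}{t^N}\Big)^{1-2/q}\int_{\mathcal B_t}\big(|\varphi|^2+t^2|\nabla\varphi|^2\big)\le o(1)\int_{\mathcal B_{2t}}|\varphi|^2 .
\]
By iteration, $\int_{\mathcal B_t}|\varphi|^2=O(t^k)$ for every $k$. Aronszajn's theorem \cite{Aronszajn} states that a vector-valued $H^2_{loc}$ function on $\R^N$ with $|\Delta\varphi|\le C(|\varphi|+|\nabla\varphi|)$ is zero if it vanishes to infinite order at a point. Hence $\varphi=0$. So $\Sigma=\emptyset$, and Theorem \ref{thm-abstract}$(ii)$ applies.
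\end{proof}

\subsection{Heat equation on the line with point-wise controls}
Let $c>0$, and let $\Gamma\subset\R$ be separated, which means that the distances between its points have a positive lower bound. Consider
\begin{equation}\label{points}
y_t=y_{xx}+cy+\sum_{a\in\Gamma}u_a(t)\,\delta(\cdot-a),\qquad u(t)\in\ell^2(\Gamma).
\end{equation}
A \emph{limit set} of $\Gamma$ is a set, possibly empty, whose counting measure is a limit of integer translates of the counting measure of $\Gamma$. The next theorem is a whole-line analogue of the result on a point actuator in \cite{KWY}. A similar arithmetic condition appears in the sampling theorem of \cite{UZ}.

\begin{theorem}
System \eqref{points} is stabilizable in $L^2(\R)$ if and only if no limit set of $\Gamma$ is contained in a progression $x_0+\ell\Z$ with $\ell\ge\pi/\sqrt c$. It is rapidly stabilizable if and only if no limit set is contained in any such progression with $\ell>0$.
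\end{theorem}

\begin{proof}
Conditions $(P_1)$-$(P_3)$ hold with $m=1$ and $s=3/4$. Problem \eqref{fattorini} asks for a bounded solution of $\varphi''+c\varphi=\lambda\varphi$ that vanishes on a limit set. Nonzero bounded solutions exist only for $\lambda=c-k^2$ with $k\ge0$. Those having a zero are the multiples of $\sin k(x-x_0)$ with $k>0$, and their zero set is $x_0+(\pi/k)\Z$. An empty limit set lies in every progression and gives $c\in\Sigma$. Both claims now follow from Theorems \ref{thm-abstract} and \ref{thm-parabolic}.
\end{proof}

\begin{remark}\label{rem-points}
If the gaps of $\Gamma$ alternate between $1$ and $\sqrt2$, then \eqref{points} is rapidly stabilizable. In contrast, let $\Gamma=\{j+(|j|+3)^{-1}:j\in\Z\}$ and $c\ge\pi^2$. This set lies in no progression, so the system itself has no bounded unobservable eigenfunction. Yet it is not stabilizable, because $\Z$ is a limit set. So limit systems cannot be omitted from the test.
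\end{remark}

\subsection{Homogeneous dispersive equations on $\T^N$}

\begin{theorem}
Let $p$ be a real homogeneous polynomial of degree $k\ge1$, and let $b\in C^\infty(\T^N)$. The equation $y_t=\ii p(D)y+b(x)u$ is exactly controllable if and only if $\{b\ne0\}$ meets every coset of $\Lambda^\perp$, for every subgroup $\Lambda\subset\Z^N$ on which $p$ vanishes. In particular, it is exactly controllable for every $b\not\equiv0$ if and only if $p$ has no zero in $\Z^N\setminus\{0\}$.
\end{theorem}

\begin{proof}
Resonant subgroups exist only for $\sigma=0$. A subgroup $\Lambda$ is $0$-resonant exactly when, for some sequence $(\xi_\nu)$, $p(\xi_\nu+\eta)-p(\xi_\nu)\to0$ for all $\eta\in\Lambda$. If $p=0$ on $\Lambda$, we can take $\xi_\nu=0$. Conversely, if $\Lambda$ is $0$-resonant and $\eta\in\Lambda$, then
\[
k!\,p(\eta)=\sum_{j=0}^k(-1)^{k-j}\binom kj\big(p(\xi_\nu+j\eta)-p(\xi_\nu)\big)\to0 .
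\]
The first claim follows from Theorem \ref{thm-geometric}. For the second, note that $\{0\}^\perp=\T^N$. On the other hand, if $p(\eta)=0$ with $0\ne\eta\in\Z^N$, then $p$ vanishes on $\Z\eta$, and the closed set $(\Z\eta)^\perp$ is not all of $\T^N$.
\end{proof}

For example, the non-elliptic Schr\"odinger equation with symbol $\xi_1^2+\xi_2^2-3\xi_3^2$ is exactly controllable from every nonempty open set, since a descent modulo $3$ excludes nonzero integer zeros. This is false for $\xi_1^2+\xi_2^2-2\xi_3^2$. The linear Zakharov--Kuznetsov equation, with symbol $\xi_1(\xi_1^2+\xi_2^2)$, is exactly controllable if and only if $\{b\ne0\}$ meets every circle $\{x_2=\mbox{const}\}$.

\subsection{Schr\"odinger systems on $\T^N$ with complex potentials}
Let $V$ and $b$ be matrices with entries in $\cW$, with no symmetry assumed, and consider
\begin{equation}\label{schr}
y_t=\ii\Delta y+V(x)y+b(x)u .
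\end{equation}
A subgroup $\Lambda$ is \emph{primitive} if $\Lambda=\Z^N\cap\Span\Lambda$. Let $V_\Lambda:=\sum_{\eta\in\Lambda}\hat V(\eta)e^{\ii\eta\cdot x}$ be the average of $V$ along $\Lambda^\perp$.

\begin{theorem}
System \eqref{schr} is exactly controllable if and only if, for every primitive subgroup $\Lambda$, every $\xi_0\in\Z^N$ and every $\lambda\in\C$, the only $\varphi\in H^2(\T^N;\C^n)$ with
\begin{equation}\label{averaged}
\fsp(\varphi)\subset\xi_0+\Lambda,\qquad-\ii\Delta\varphi+V_\Lambda^*\varphi=\lambda\varphi,\qquad b^*\varphi=0
\end{equation}
is $\varphi=0$. This holds for every such $V$ if $b(x)$ has rank $n$ at some point.
\end{theorem}

\begin{proof}
Here $r_\tau(\xi)=(\rho+\ii(\tau-|\xi|^2))^{-1}I$. We claim that the nonzero limit symbols are the functions $\chi_{\xi_0+\Lambda}\,r_\tau$, with $\Lambda$ primitive, and their translates.

Let $r=\lim r_{\tau_\nu}(\cdot+\xi_\nu)$ be nonzero. After a translation we may assume that $r(0)\ne0$, so that $\tau_\nu-|\xi_\nu|^2$ has a finite limit $c$. Then $r(\eta)\ne0$ exactly when $\eta\cdot\xi_\nu$ converges. These $\eta$ form a primitive subgroup $\Lambda$. The numbers $\eta\cdot\xi_\nu$ are integers, so they are eventually constant for $\eta$ in a basis of $\Lambda$. Let $\xi_0$ be one of the $\xi_\nu$ with $\nu$ large, and put $\tau:=c+|\xi_0|^2$. Then $r=\chi_\Lambda\,r_\tau(\cdot+\xi_0)$.

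Conversely, let $\Lambda$, $\xi_0$ and $\tau$ be given. Let $e_1,\dots,e_l\in\Z^N$ be a basis of the orthogonal complement of $\Span\Lambda$. Put $\xi_\nu:=\sum_j\nu^je_j$ and $\tau_\nu:=\tau+|\xi_\nu|^2+2\xi_0\cdot\xi_\nu$. Then
\[
\tau_\nu-|\xi+\xi_\nu|^2=\tau-|\xi|^2-2(\xi-\xi_0)\cdot\xi_\nu ,
\]
so $r_{\tau_\nu}(\cdot+\xi_\nu)\to\chi_{\xi_0+\Lambda}\,r_\tau$. The claim is proved.

Translating a symbol only multiplies the solutions of \eqref{torusmode} by an exponential. For $r=\chi_{\xi_0+\Lambda}\,r_\tau$, \eqref{torusmode} is \eqref{averaged} with $\lambda=\sigma+\ii\tau$, posed for pseudomeasures. Such a solution satisfies, for large $L$,
\[
\hat\varphi=\chi_{\{|\xi|\le L\}}\hat\varphi+\chi_{\{|\xi|>L\}}(\lambda-\ii|\xi|^2)^{-1}\,\widehat{V_\Lambda^*}*\hat\varphi .
\]
The last term is a contraction in $\hat\varphi$, both on $\ell^\infty$ and on $\ell^2$. By uniqueness of the fixed point, $\hat\varphi\in\ell^2$, and the equation then gives $\varphi\in H^2$. The equivalence now follows from Theorems \ref{thm-torus} and \ref{thm-abstract}$(iii)$.

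If $b$ has rank $n$ at some point, a solution of \eqref{averaged} vanishes on an open set. Since $|\Delta\varphi|\le C|\varphi|$, it is zero by \cite{Aronszajn}.
\end{proof}

\section{Appendix}
For $\varepsilon\in\R$ and $x_0\in\R^N$, let $w(x):=\exp\big(\varepsilon\sqrt{1+|x-x_0|^2}\big)$. Let $H^{\pm m}_w$ be the space of the distributions $f$ with $wf\in H^{\pm m}$, normed by $\|wf\|_{H^{\pm m}}$.

\begin{proposition}\label{prop-weight}
Suppose that $(P_1)$ holds, and let $\mu$ be a nonnegative matrix-valued measure acting boundedly from $H^m$ to $H^{-m}$. Let $z=c_1+1+\ii\tau$, and define $R_\tau$ and $G_\tau$ by \eqref{RG}. There are $\varepsilon_0,C>0$, independent of $\tau$ and $x_0$, with the following properties.
\begin{enumerate}
\item[$(i)$] For $|\varepsilon|\le\varepsilon_0$, the operators $zI-A^*$ and $\bar zI-A$ are isomorphisms from $H^m_w$ onto $H^{-m}_w$. Their inverses have norm at most $C$ and agree for different weights. The norm of $\mu$ from $H^m_w$ to $H^{-m}_w$ is at most $C$.
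\item[$(ii)$] With respect to the cubes $Q_j$, the operators $R_\tau$ and $G_\tau$ satisfy the requirements of $(A_4)$, with $\kappa(j)=Ce^{-\varepsilon_0|j|}$.
\end{enumerate}
\end{proposition}

\begin{proof}
This is the usual Combes--Thomas argument. For $|\varepsilon|\le1$, the operator $w^{\pm1}\partial^\gamma w^{\mp1}-\partial^\gamma$ has order less than $|\gamma|$ and coefficients bounded by $C|\varepsilon|$. Hence the form of $wA^*w^{-1}$ differs from that of $A^*$ by a form of norm at most $C|\varepsilon|$ on $H^m$. For small $\varepsilon_0$, the form of $w(zI-A^*)w^{-1}$ is therefore coercive with constant $c_0/2$, and the Lax--Milgram theorem applies. The same holds for $\bar zI-A$.

The inverses agree because all the spaces are contained in those with $\varepsilon=-\varepsilon_0$. Finally, $\mu$ commutes with $w$. This proves $(i)$.

Let $M$ be one of $R_\tau$, $R_\tau^*$ and $G_\tau=G_\tau^*$. For $f\in L^2$ supported in $Q_k$, statement $(i)$ with $x_0=k$ and $\varepsilon=\varepsilon_0$ gives
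\[
\|Mf\|_{H^m(Q_j)}\le Ce^{-\varepsilon_0|j-k|}\|f\|_{L^2}.
\]
This proves the domination. It also shows that each block $J$, and its adjoint, maps $L^2(Q_0)$ into $H^m(Q_0)$ with norm at most $C$.

By Rellich's theorem, for each $\epsilon>0$ there is an orthogonal projection $\Pi$ of finite rank such that $\|f-\Pi f\|_{L^2(Q_0)}\le\epsilon\|f\|_{H^m(Q_0)}$. Then $\|J-\Pi J\Pi\|\le2C\epsilon$ for all blocks $J$. So the blocks are compact operators and form a totally bounded set.
\end{proof}

\end{document}
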